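# Offline experiment design for continuous-time systems using arbitrary filter functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input is universal if it yields a full rank data matrix for every controllable system of given dimensions and every initial state. This paper studies universal inputs for continuous-time linear systems whose noise-free trajectories are recorded through finitely many fixed scalar filter functions. The main result classifies all sets of integrable filters for which almost every input is universal, with no assumption on sampling times or eigenvalues. For $n$ states and $m$ inputs, this property holds if and only if the span of the filters contains a nonzero function together with its first $nm+n+m-1$ derivatives, or has dimension at least $nm+2n+m$. With fewer than $nm+n+m$ filters, no input is universal. These results extend to the higher-order filtered derivatives needed for input-output data. In contrast to discrete time, no algorithm can test a given input for universality, even for a step input and piecewise polynomial filters with coefficients in $\mathbb Q[\pi]$. Finally, if the spectral radius is at most $\Omega$, an explicit experiment of duration $\mathcal T$ with $O(nm+\Omega\mathcal T)$ filters retains a fixed fraction of the Gramian of the whole trajectory. This order is optimal for $n\ge2$.

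## 1 Introduction

Data-driven control replaces a model by measurements, so it depends on these measurements being rich enough. In discrete time, this issue is settled by the fundamental lemma of Willems et al. [2] and its converse [3]. Call an input *universal* if it produces a full rank data matrix for every controllable system with $n$ states and $m$ inputs, and every initial state. The universal inputs are exactly those that are persistently exciting of order $n+1$. Hence they require $nm+n+m$ samples, almost every input of that length is universal, and a rank test recognizes them. An input chosen online needs only $n+m$ samples [4], at the price of feedback from the plant.

In continuous time, derivatives are hard to measure. A classical remedy is to integrate the signals against filter functions [5,6]. Several continuous-time excitation and informativity conditions are known, but they use derivatives of the data [7,8], a continuum of filtered values [9–11], or a sampling time that is not pathological for the unknown system [12,13]. For a *fixed* analytic system, if one input permits identification, then almost every input does [14]. The exceptional set, however, depends on the system.

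The closest work is that of Wang, Baldi and van Waarde [1]. They formulate experiment design for general filter functions and give an online design with $n+m$ filtered samples. Their filters are combinations of translates of one window, and their sampling time is non-pathological. Even then filtering can destroy the rank: Section 6 gives an oscillator that meets all their assumptions and violates their Theorem 1.

This leaves open which filters admit a fundamental lemma at all. The difficulty is that finitely many filters are blind to an infinite-dimensional space of signals, and a system with unknown eigenvalues can place its response in that space. We address two problems:

1. Determine when a given input is universal for given filters, and how many filters this requires.
2. Determine all sets of filters for which an offline input works for all controllable systems with probability one.

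Our main contribution is the solution of the second problem (Theorem 3). There are exactly two mechanisms. Either the filters span $nm+n+m$ consecutive derivatives of one window, or there are at least $nm+2n+m$ independent filters. The hard part is to exclude any third mechanism, which we do by reconstructing the window from a rank defect (Proposition 2).

For the first problem, Proposition 1 gives a necessary and sufficient condition, and Theorem 1 shows that the least number of filters is $nm+n+m$. Theorem 2 shows that no algorithm can check the condition, already for piecewise polynomial filters with coefficients in $\mathbb Q[\pi]$. Under a bound on the spectral radius, Theorem 4 gives a design that preserves the conditioning of noise-free data as well as their rank.

Several ingredients are borrowed. The sufficiency in Theorem 1 is the discrete-time lemma in another form, and its Fourier case is close to [15]. Diagonal plants give discrete-time lower bounds in [16]. The easy half of Theorem 3 is a dimension count in the style of [17]. Proposition 2 uses an argument of Flanders [18] and the idea behind Kronecker's rationality theorem. Encoding integers by periodicity goes back at least to [19], and relative polynomial approximation of exponential sums appears in [20].

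Section 2 introduces filter banks and Section 3 states the problems. Section 4 studies the rank condition. Section 5 contains the classification and the explicit design. Section 6 gives examples and Section 7 concludes.

*Notation:* $\mathbb P_k$ is the space of real polynomials in $s$ of degree less than $k$. The imaginary unit is $\mathrm i$, and $\mathcal V^*$ is the dual of a vector space $\mathcal V$.

## 2 Filter banks and filtered data

Fix $\mathcal T>0$. Let $\mathcal W^k$ be the space of functions $g:\mathbb R\to\mathbb R$ that vanish outside $[0,\mathcal T]$ and whose distributional derivatives on $\mathbb R$ of order $0,\dots,k$ are integrable. Thus $\mathcal W^0$ consists of all integrable functions on $[0,\mathcal T]$. For $g\in\mathcal W^k$, the derivatives of order less than $k$ vanish at $0$ and $\mathcal T$. For a bounded signal $w$ we write

$$\langle g,w\rangle:=\int_0^{\mathcal T}g(t)w(t)\,dt,\qquad \hat g(\lambda):=\int_0^{\mathcal T}g(t)e^{\lambda t}\,dt .$$

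Polynomials act on filters by $fg:=f(-\tfrac{d}{dt})g$, so that $\widehat{fg}=f\hat g$. We use two elementary facts.

**(F1)** The function $\hat g$ is entire and determines $g$. Hence the evaluations $g\mapsto\hat g(\lambda)$, with $\lambda$ in any open real interval, span the dual of every finite-dimensional subspace of $\mathcal W^0$.

**(F2)** If $g\in\mathcal W^k$, $p$ is a nonzero real polynomial and $\hat g/p$ is entire, then $g=ph$ with $h\in\mathcal W^{k+\deg p}$. For $p=s-\lambda$, take $h(t)=\int_t^\infty e^{\lambda(\tau-t)}g(\tau)\,d\tau$. The general case follows by iterating over the complex roots.

Fix a depth $L\ge1$. A *filter bank* is a subspace $\mathcal G\subset\mathcal W^{L-1}$ of finite dimension $M$, with a basis $g_1,\dots,g_M$. The setting of [1] is $L=1$.

A *chain* of length $k$ is a space

$$\mathbb P_k\phi=\operatorname{span}\{\phi,\dot\phi,\dots,\phi^{(k-1)}\},\qquad 0\ne\phi\in\mathcal W^{k-1}.$$

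It has dimension $k$ by (F1). We write $\kappa(\mathcal G)$ for the largest length of a chain contained in $\mathcal G$.

**Example 1** (Chains in common filter banks). Let $L=1$.

i) *Translates of one window.* Suppose all filters are finite combinations of translates of one function. If $\phi,s\phi\in\mathcal G$, taking transforms gives $\lambda\sum a_ie^{\tau_i\lambda}=\sum b_ie^{\tau_i\lambda}$, which forces $\phi=0$. Hence $\kappa=1$. This covers all filters that satisfy [1, Assumption 2], including the low-pass and Laguerre filters used there.

ii) *Polynomials of degree less than $M$ on $[0,\mathcal T]$.* The window of a chain of length $k$ needs zeros of order $k-1$ at both ends. Hence $\kappa=\lceil M/2\rceil$.

iii) *Fourier filters.* The $\mathcal T$-periodic trigonometric polynomials of degree at most $r$, restricted to $[0,\mathcal T]$, form a chain with $\phi(t)=\sin^{2r}(\pi t/\mathcal T)$. Hence $\kappa=M=2r+1$.

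## 3 Problem formulation

Let $n,m\ge1$ and consider

$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0,\tag{1}$$

with $x(t)\in\mathbb R^n$ and $u\in\mathcal U:=L^\infty([0,\mathcal T],\mathbb R^m)$. The filtered data matrix $Z\in\mathbb R^{(n+mL)\times M}$ has $\ell$th column

$$\operatorname{col}\big(\langle g_\ell,x\rangle,\ \langle g_\ell,u\rangle,\ \langle sg_\ell,u\rangle,\ \dots,\ \langle s^{L-1}g_\ell,u\rangle\big).$$

We study the condition

$$\operatorname{rank}Z=n+mL.\tag{2}$$

For $L=1$, this is the condition of [1] under which $(A,B)$ is recovered from the filtered data. Larger $L$ serves input-output data. Indeed, integration by parts gives $\langle sg,x\rangle=A\langle g,x\rangle+B\langle g,u\rangle$ for $g\in\mathcal W^1$. So for any output $y=Cx+Du$, condition (2) implies that the vectors $(\langle s^kg_\ell,u\rangle,\langle s^kg_\ell,y\rangle)_{k<L}$ span the space of all jets $(u^{(k)}(0),y^{(k)}(0))_{k<L}$ of smooth trajectories.

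An input is *universal for $\mathcal G$* if (2) holds for every controllable $(A,B)$ and every $x_0$. Throughout,

$$\nu:=n+L,\qquad d:=m\nu+n .$$

For $L=1$ we have $d=nm+n+m$.

To define "almost every input", fix $\psi_1,\psi_2,\ldots\in\mathcal U$ with $\sum\|\psi_i\|_\infty<\infty$ whose closed span contains all continuous inputs. Let

$$u=\sum_i\omega_i\psi_i,\qquad \omega_i\ \text{independent standard normal}.\tag{3}$$

Random cosine series are an example. Our results hold for each such choice. Every neighborhood in $\mathcal U$ of a continuous input has positive probability: approximate the input by a long finite sum and apply Markov's inequality to the independent tail.

**Problem 1.** Characterize the inputs that are universal for $\mathcal G$, and find the least $M$ for which one can exist.

**Problem 2.** Characterize the filter banks for which almost every input is universal.

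## 4 Rank condition for filtered data

### 4.1 A fundamental lemma for filter banks

Condition (2) fails when a scalar combination of states and input derivatives is invisible to all filters. We first parametrize these combinations.

A *model* of order $k$ is a triple $\theta=(p,q,c)$, where $p$ is monic of degree $k$, $q=(q_1,\dots,q_m)\in\mathbb P_{k+L}^m$ and $c\in\mathbb P_k$. It is *reduced* if $q\neq0$ and $p,q_1,\dots,q_m$ have no common complex root. We abbreviate $\langle qh,u\rangle:=\sum_j\langle q_jh,u_j\rangle$.

Write $q=p\eta+b$ with $\eta\in\mathbb P_L^m$ and $b\in\mathbb P_k^m$. Let $v$ be the impulse response of $c/p$ plus the zero-state response of $b/p$ to $u$. Define

$$\Phi_{\theta,u}(g):=\langle g,v\rangle+\langle\eta g,u\rangle,\qquad g\in\mathcal W^{L-1}.$$

This expression is smooth in $(\theta,u)$, linear in $(q,c)$ and affine in $u$. Since $p(\frac d{dt})v=b(\frac d{dt})u$ in the weak sense on $(0,\mathcal T)$, integration by parts gives

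$$\Phi_{\theta,u}(ph)=\langle qh,u\rangle\qquad\text{for all }h\in\mathcal W^{k+L-1}.\tag{4}$$

The impulse responses of $c/p$, $c\in\mathbb P_k$, are all the solutions of $p(\frac d{dt})v=0$. By (F2),

$$\bigcap_{c\in\mathbb P_k}\ker\Phi_{(p,0,c),u}=p\,\mathcal W^{k+L-1}.\tag{5}$$

**Proposition 1.** The following are equivalent.

(a) The input $u$ is not universal for $\mathcal G$.

(b) For some reduced model $\theta$ of order at most $n$, $\Phi_{\theta,u}$ vanishes on $\mathcal G$.

(c) For some reduced model $(p,q,c)$ of order at most $n$, we have $\langle qh,u\rangle=0$ whenever $ph\in\mathcal G$.

*Proof.* A left kernel vector of $Z$ is a pair $(\xi,\eta)\in\mathbb R^n\times\mathbb P_L^m$ with $\langle g,\xi^\top x\rangle+\langle\eta g,u\rangle=0$ on $\mathcal G$. Suppose it is nonzero and $(A,B)$ is controllable. The observable quotient of $(A,B,\xi^\top)$ is minimal, of some order $k\le n$, and has output $\xi^\top x$. Let $p$ be its characteristic polynomial and $b/p$ its transfer function. With $q=p\eta+b$ we obtain a reduced model satisfying (b). Note that if $k=0$, then $\xi=0$ and $q=\eta\ne0$.

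Conversely, assume (b). A minimal realization $(F,G,H)$ of $b/p$ has order $k$, and the impulse response of $c/p$ is one of its free responses. Take a controllable pair $(F',G')$ of order $n-k$ such that $F$ and $F'$ have disjoint spectra. Then $A=\operatorname{diag}(F,F')$ and $B=\operatorname{col}(G,G')$ form a controllable pair. With $\xi^\top=[H\ \ 0]$ and the matching initial state, $(\xi,\eta)$ is a nonzero left kernel vector of $Z$. This gives (a).

Finally, a $c$ for which $\Phi_{(p,q,c),u}$ vanishes on $\mathcal G$ exists exactly when $\Phi_{(p,q,0),u}$ vanishes on the intersection of $\mathcal G$ with the space (5). By (4), this is (c). ∎

**Theorem 1.**

(a) Suppose $\mathbb P_d\phi\subset\mathcal G$ is a chain, and put $\mu_i=\langle s^i\phi,u\rangle\in\mathbb R^m$. If the square block Hankel matrix

$$H=[\mu_{a+i}]_{0\le a<\nu,\ 0\le i<m\nu}$$

is nonsingular, then $u$ is universal. This is the case for almost every input, and for some piecewise constant inputs.

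(b) If $M<d$, no input is universal.

Hence the least number of filters that admits a universal input is $d$.

*Proof.* (a) For $i<m\nu$ and $\deg p\le n$, the function $h=s^i\phi$ satisfies $ph\in\mathcal G$. The numbers $\langle qh,u\rangle$ are the entries of the product of the coefficient row of $q$ with $H$. So condition (c) of Proposition 1 cannot hold if $H$ is nonsingular.

The functions $s^i\phi$ are linearly independent. Hence the map $u\mapsto(\mu_i)$ is onto, even on piecewise constant inputs, and under (3) the vector $(\mu_i)$ has a density. The polynomial $\det H$ is not identically zero. Indeed, if $\mu_{j\nu-1}$ is the $j$th unit vector for $j=1,\dots,m$ and all other $\mu_i$ vanish, then $H$ is a permutation matrix.

(b) Fix $u$. We may assume that $M\ge n+mL$ and that the last $mL$ rows of $Z$ are independent, since otherwise (2) always fails. For $\Lambda\in\mathbb R^n$, let $A=\operatorname{diag}\Lambda$ and consider the linear map

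$$\Psi_\Lambda:(B,x_0,\eta)\mapsto\big(g\mapsto\langle g,x_1+\dots+x_n\rangle+\langle\eta g,u\rangle\big)\in\mathcal G^*.$$

Its domain has dimension $d>M$, so its kernel is nonzero. Let $\Psi^0_\Lambda$ be its restriction to $\{B=0\}$. For $i\ge1$, let $\Psi^i_\Lambda$ be its restriction to the subspace where row $i$ of $B$ vanishes.

All these maps are analytic in $\Lambda$. For almost every $\Lambda$, each attains its maximal rank and the entries of $\Lambda$ are distinct. Fix such a $\Lambda$. The vector $x_0$ contributes the evaluations $\hat g(\lambda_i)$, so (F1) and $M\ge n+mL$ show that $\Psi_\Lambda^0$ is injective. By permutation symmetry, $\dim\ker\Psi^i_\Lambda$ is the same for $i=1,\dots,n$.

If $\ker\Psi^i_\Lambda=\ker\Psi_\Lambda$ held for one $i\ge1$, it would hold for all, giving $\ker\Psi_\Lambda=\ker\Psi^0_\Lambda=\{0\}$. So these $n$ kernels are proper subspaces of $\ker\Psi_\Lambda$, and some element of $\ker\Psi_\Lambda$ has no zero row in $B$. This pair $(A,B)$ is controllable by the Hautus test and violates (2). ∎

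### 4.2 Undecidability of universality

Theorem 1(a) is a rank test for banks that contain a long chain. One might hope for a similar test for all banks. We show that there is none, starting from a lemma.

**Lemma 1.** Let $z$ solve a homogeneous linear differential equation of order $N$ with constant coefficients. If $z$ is orthogonal on $[0,1]$ to all polynomials of degree less than $2N$, then $z=0$.

*Proof.* Let $P(\frac d{dt})z=0$ with $P$ monic. By Hermite interpolation, a polynomial $\psi$ of degree less than $2N$ can have zero derivatives of order $0,\dots,N-1$ at $1$ and arbitrary ones at $0$. Integrate $0=\int_0^1z\,P(-\frac d{dt})\psi\,dt$ by parts. What remains is a bilinear form in the initial values of $\psi$ and $z$. Its matrix is antitriangular with entries $\pm1$ on the antidiagonal. Hence $z$ has zero initial values. ∎

**Theorem 2.** Let $m=L=1$ and $\mathcal T=4$, and let $u$ be the unit step at $t=2$. There is an $n$ for which the following problem is undecidable: given finitely many piecewise polynomial filters with rational breakpoints and coefficients in $\mathbb Q[\pi]$, decide whether $u$ is universal for their span.

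*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [21], there is an integer polynomial with one parameter for which the existence of an integer zero is an undecidable property of the parameter. Introduce unknowns for the parameter and for intermediate sums and products, and use $2ab=(a+b)^2-a^2-b^2$. We obtain a fixed $r$ for which it is undecidable whether a finite system of equations

$$\alpha+\sum_{a=1}^r(\beta_a\zeta_a+\gamma_a\zeta_a^2)=0\tag{6}$$

with integer coefficients has a solution $\zeta\in\mathbb Z^r$. Put $n=2r$. We construct filters for which $u$ fails to be universal exactly when the system is solvable.

For a reduced model of order at most $n$, we have $\Phi_{\theta,u}(g)=\langle g,z\rangle$ with $z(t)=v(t)+u(t)w(t-2)$. Here $v$ is the impulse response of $c/p$, and $w\ne0$ is the step response of $q/p$. The first group of filters imposes

$$\int_0^1t^i\big(z(t+\tau+1)-z(t+\tau)\big)dt=0,\qquad \tau\in\{0,2\},\quad 0\le i<2n+2 .$$

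By Lemma 1, these equations hold exactly when $v$ and $w$ have period $1$. In that case

$$v=\sum_k v_ke^{2\pi\mathrm ikt},\qquad w=\sum_k w_ke^{2\pi\mathrm ikt}.$$

For every nonzero frequency $k$ that occurs, $2\pi\mathrm ik$ is a root of $p$. So at most $2r$ nonzero frequencies occur in $v$ and $w$ together. On $[0,1]$ we have $v(t)=z(t)$ and $w(t)=z(t+2)-z(t)$.

For $a=1,\dots,r$, let $C_a=\{2^a(4\zeta+1):\zeta\in\mathbb Z\}$. The $2r$ sets $\pm C_a$ are disjoint. Define

$$W_l=\sum_{k\ne0}\frac{w_k}{k^{l}}\quad(l\ge1),\qquad V_{a,l}=\sum_{k\in C_a}\frac{v_k}{k^3}\Big(\frac{2^{-a}k-1}{4}\Big)^l\quad(l=0,1,2).$$

These quantities are obtained by filtering $z$. Indeed, the periodic Bernoulli polynomial $\tilde B_l$, $l\ge1$, has mean zero and satisfies

$$\int_0^1\tilde B_l(t-\tau)e^{2\pi\mathrm ikt}dt=-\frac{l!\,e^{2\pi\mathrm ik\tau}}{(-2\pi\mathrm ik)^l}\qquad(k\neq0).$$

Moreover, with $N=2^{a+2}$, the indicator of $C_a$ is $N^{-1}\sum_{b=0}^{N-1}(-\mathrm i)^be^{2\pi\mathrm ikb/N}$. Hence the real and imaginary parts of $W_l$ and $V_{a,l}$ are integrals of $z$ against computable filters of the required type.

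The second group of filters imposes

$$w_0=W_1=\dots=W_{2r-1}=0,\qquad V_{a,0}=W_{2r}\quad(a=1,\dots,r),$$

and, for each equation (6),

$$\alpha W_{2r}+\sum_a(\beta_aV_{a,1}+\gamma_aV_{a,2})=0.$$

Suppose $u$ is not universal. By Proposition 1, some reduced model satisfies all these conditions. Since $w\ne0$ has at most $2r$ frequencies, a Vandermonde argument gives $W_{2r}\ne0$. So $v$ has a frequency in each $C_a$ and, being real, in each $-C_a$. It therefore has exactly one frequency $2^a(4\zeta_a+1)$ in each $C_a$. Then $V_{a,l}=W_{2r}\zeta_a^l$, and $\zeta$ solves the system.

Conversely, let $\zeta$ be a solution. Put $k_a=2^a(4\zeta_a+1)$, $S=\{\pm k_1,\dots,\pm k_r\}$ and $Q(\omega)=\prod_{k\in S}(\omega-1/k)$. Set $v_{\pm k_a}=k_a^3$ and $w_k=k/Q'(1/k)$ for $k\in S$, and set all other coefficients to zero. Since $Q'$ is odd, $w$ is real. Lagrange interpolation gives $W_1=\dots=W_{2r-1}=0$ and $W_{2r}=1$, so all conditions hold. The signal $w$ is the step response of

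$$q/p=\sum_{k\in S}\frac{w_ks}{s-2\pi\mathrm ik},$$

which is reduced of order $n$, and $p(\frac d{dt})v=0$. By Proposition 1, $u$ is not universal. ∎

## 5 Offline experiment design

Although individual inputs cannot be tested in general, the behavior of almost every input is decided by the two integers $M$ and $\kappa(\mathcal G)$. We first develop a way to recognize chains.

### 5.1 Recovering a chain from a rank defect

For a continuous scalar signal $z$ on $[0,\mathcal T]$ and $g\in\mathcal W^0$, define the entire function

$$(R_zg)(\lambda):=\int_0^{\mathcal T}z(t)\int_t^{\mathcal T}e^{\lambda(\tau-t)}g(\tau)\,d\tau\,dt .$$

For $h\in\mathcal W^1$, integration by parts gives

$$\big(R_z((s-\lambda)h)\big)(\lambda)=\langle h,z\rangle.\tag{7}$$

We say that $R_z$ is a *multiplier* on a subspace $\mathcal K$ if, for some meromorphic function $\vartheta$, we have $R_zg=\vartheta\hat g$ for all $g\in\mathcal K$. We write $z\perp\mathcal K$ if $\langle g,z\rangle=0$ on $\mathcal K$, and $\mathcal G^\perp$ for the space of continuous $z\perp\mathcal G$.

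A nonzero finite-dimensional subspace $\mathcal K\subset\mathcal W^0$ is *rational* if $\hat g/\hat h$ is a rational function for all nonzero $g,h\in\mathcal K$. Its transforms can then be written as $f\chi$, where $\chi$ is meromorphic and $f$ ranges over a space $\mathcal F$ of real polynomials with greatest common divisor $1$. By Bézout's identity, $\chi$ is entire and unique up to a scalar. Let $r$ be the largest degree in $\mathcal F$. By (F2), $\chi=\hat\phi$ with $\phi\in\mathcal W^r$. Thus

$$\mathcal K=\mathcal F\phi\ \subset\ [\mathcal K]:=\mathbb P_{r+1}\phi .$$

We call the chain $[\mathcal K]$ the *hull* of $\mathcal K$.

**Lemma 2.** Let $\mathcal K$ be rational and $z\perp\mathcal K$. Then $R_z$ is a multiplier on $\mathcal K$ if and only if $z\perp[\mathcal K]$.

*Proof.* Put $a_i=\langle s^i\phi,z\rangle$ for $i\le r$. By (7), $R_z(sh)=\lambda R_zh+\langle h,z\rangle$. By induction,

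$$R_z(f\phi)=fR_z\phi+\tilde f,$$

where $\tilde f$ is the polynomial part of $f(\lambda)\sum_{i\le r}a_i\lambda^{-i-1}$. If all $a_i$ vanish, then $\tilde f=0$ and $R_z$ is a multiplier.

Conversely, if $R_z$ is a multiplier, then $\tilde f/f$ is the same strictly proper rational function for all nonzero $f\in\mathcal F$. Its reduced denominator divides every $f\in\mathcal F$, so the function is zero. Take $f\in\mathcal F$ of degree $r$. Then $\tilde f=0$ gives $a_0=\dots=a_{r-1}=0$, and $\langle f\phi,z\rangle=0$ gives $a_r=0$. ∎

For a real tuple $\Lambda=(\lambda_1,\dots,\lambda_k)$, let $\Sigma_z(\Lambda)\subset\mathcal G^*$ be the span of the $2k$ functionals

$$g\mapsto\hat g(\lambda_i),\qquad g\mapsto(R_zg)(\lambda_i).$$

The next result is the key step of the paper.

**Proposition 2.** Let $0\le j<n$ and $M\ge2n+j+1$. Suppose that $\dim\Sigma_z(\Lambda)\le n+j$ for all $z\in\mathcal G^\perp$ and all $\Lambda\in\mathbb R^n$. Then $\kappa(\mathcal G)\ge M-j$.

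*Proof.* Note that $M\ge3j+3$.

*Step 1: for each $z\in\mathcal G^\perp$, $R_z$ is a multiplier on a subspace of codimension at most $j$.* Let $k\le n$ be the largest integer such that $\dim\Sigma_z(\Lambda)=2k$ for some $\Lambda\in\mathbb R^k$. Since $M>2n$, (F1) lets us append $n-k$ points, each of which raises the dimension. Hence $n+k\le n+j$, so $k\le j<n$.

Choose an open box $I\subset\mathbb R^k$ on which the dimension is $2k$. For $\Lambda\in I$, let $\mathcal N_\Lambda\subset\mathcal G$ be the annihilator of $\Sigma_z(\Lambda)$. It has dimension $M-2k$, and equals $\mathcal G$ if $k=0$. By the maximality of $k$, the two functionals at any further real point are dependent on $\mathcal N_\Lambda$. Thus $\hat g\,R_zh=\hat h\,R_zg$ for $g,h\in\mathcal N_\Lambda$. So $R_z$ is a multiplier on $\mathcal N_\Lambda$, with some factor $\vartheta_\Lambda$.

If $\Lambda,\Lambda'\in I$ differ in one entry, then $\dim(\mathcal N_\Lambda\cap\mathcal N_{\Lambda'})\ge M-2k-2>0$, so $\vartheta_\Lambda=\vartheta_{\Lambda'}$. Hence the factor is a single function $\vartheta_z$ on all of $I$. Define

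$$E_zg:=R_zg-\vartheta_z\hat g\quad(g\in\mathcal G),\qquad\mathcal K_z:=\ker E_z .$$

The space $\mathcal K_z$ contains every $\mathcal N_\Lambda$, so $\dim\mathcal K_z\ge M-2k\ge k$. By (F1), some $\Lambda\in I$ makes the $k$ evaluations independent on $\mathcal K_z$. They all vanish on $\mathcal N_\Lambda$, so $M-2k\le\dim\mathcal K_z-k$. Therefore $\dim\mathcal K_z\ge M-j$.

*Step 2: $E_z$ is linear in $z$.* Every subspace of $\mathcal G$ of dimension greater than $j$ meets $\mathcal K_z$ nontrivially. Consequently,

$$R_zg=\vartheta\hat g\ \text{ on }\mathcal J\subset\mathcal G,\quad\dim\mathcal J>j\quad\Longrightarrow\quad\vartheta=\vartheta_z,\quad\mathcal J\subset\mathcal K_z.\tag{8}$$

For $z_0,z\in\mathcal G^\perp$, the space $\mathcal J=\mathcal K_{z_0}\cap\mathcal K_z$ has dimension at least $M-2j>j$. On it, $R_{z_0+az}$ is a multiplier with factor $\vartheta_{z_0}+a\vartheta_z$. By (8), $E_{z_0+az}=E_{z_0}+aE_z$ for all real $a$.

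*Step 3: if $E_{z_0}$ has maximal rank over $\mathcal G^\perp$, then $\mathcal K_{z_0}$ is rational.* Let $\mathcal I=\operatorname{im}E_{z_0}$, and let $e_1,\dots,e_\rho$ be a basis of a complement of $\mathcal K_{z_0}$ in $\mathcal G$. Take $g\in\mathcal K_{z_0}$, $z\in\mathcal G^\perp$ and $a\ne0$. By maximality, the $\rho+1$ functions

$$E_{z_0+az}e_1,\ \dots,\ E_{z_0+az}e_\rho,\qquad a^{-1}E_{z_0+az}g=E_zg$$

are dependent. They lie in a finite-dimensional space that does not depend on $a$. Letting $a\to0$ gives $E_zg\in\mathcal I$.

Now let $g,h\in\mathcal K_{z_0}$ be nonzero. For real $\lambda$, (F2) defines $\beta_\lambda\in\mathcal W^1$ by

$$(s-\lambda)\beta_\lambda=\hat h(\lambda)g-\hat g(\lambda)h .$$

By (7), for $z\in\mathcal G^\perp$ the function $\lambda\mapsto\langle\beta_\lambda,z\rangle$ equals

$$\hat h\,R_zg-\hat g\,R_zh=\hat h\,E_zg-\hat g\,E_zh\ \in\ \hat h\,\mathcal I+\hat g\,\mathcal I .$$

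The last space is finite-dimensional, and $\mathcal G^\perp$ has finite codimension among continuous signals. So all $\beta_\lambda$ annihilate one subspace of finite codimension. Hence they span a finite-dimensional space.

There is therefore a nontrivial relation $\sum_ic_i\beta_{\lambda_i}=0$ with distinct $\lambda_i$ and $\hat h(\lambda_i)\ne0$. Its transform reads

$$\hat g(s)\sum_i\frac{c_i\hat h(\lambda_i)}{s-\lambda_i}=\hat h(s)\sum_i\frac{c_i\hat g(\lambda_i)}{s-\lambda_i}.$$

The sum on the left is a nonzero rational function, so $\hat g/\hat h$ is rational.

*Step 4: $[\mathcal K_{z_0}]\subset\mathcal G$.* Let $\mathcal G_0$ consist of the filters in $\mathcal G$ whose transform is a rational multiple of the transform of a nonzero element of $\mathcal K_{z_0}$. This is a rational subspace, say $\mathcal G_0=\mathcal F_0\phi_0$.

Fix $z\in\mathcal G^\perp$ and a nonzero element $f_0\phi_0\in\mathcal K_{z_0}\cap\mathcal K_z$. Put $z_a=z_0+az$. For small $a$, the map $E_{z_a}$ still has maximal rank. So $\mathcal K_{z_a}$ is rational by Step 3. It contains $f_0\phi_0$ by Step 2, and hence lies in $\mathcal G_0$. Its hull therefore has the form $\mathbb P_k\,b\phi_0$, where $b$ is a monic divisor of $f_0$ and $k\le\dim[\mathcal G_0]$.

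There are only finitely many such chains. So two small values $a\ne a'$ give the same hull $\mathcal C$. By Lemma 2, $z_a\perp\mathcal C$ and $z_{a'}\perp\mathcal C$. Hence $z_0\perp\mathcal C$ and $z\perp\mathcal C$. By Lemma 2 again, $R_{z_0}$ is a multiplier on $\mathcal K_{z_a}$, and (8) gives $\mathcal K_{z_a}\subset\mathcal K_{z_0}$. These two spaces have equal dimension, so $\mathcal C=[\mathcal K_{z_0}]$.

Thus every $z\in\mathcal G^\perp$ annihilates $[\mathcal K_{z_0}]$. Since $\mathcal G$ is finite-dimensional and continuous signals separate integrable functions, $[\mathcal K_{z_0}]\subset\mathcal G$. This chain has length at least $\dim\mathcal K_{z_0}\ge M-j$. ∎

### 5.2 Classification of filter banks

We can now solve Problem 2.

**Theorem 3.** For every filter bank $\mathcal G\subset\mathcal W^{L-1}$ of dimension $M$, the following are equivalent.

(a) Almost every input is universal for $\mathcal G$.

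(b) Every continuous input is a limit in $\mathcal U$ of inputs that are universal for $\mathcal G$.

(c) $\kappa(\mathcal G)\ge d$ or $M\ge d+n$.

*Proof.* (a)⇒(b) holds because every neighborhood of a continuous input has positive probability.

(c)⇒(a). The case $\kappa\ge d$ is Theorem 1(a), so let $M\ge d+n$. Since $\Phi_{\theta,u}$ is linear in $(q,c)$, we may normalize the coefficient vector of $q$ to length one. The normalized models of a given order $k\le n$ form a manifold of dimension

$$2k+m(k+L)-1\le d+n-1<M .$$

Fix such a model. For $g\in\mathcal G$, let $w$ be the solution of $p(-\frac d{dt})w=g$ that vanishes on $(\mathcal T,\infty)$. Fubini's theorem gives

$$\Phi_{\theta,u}(g)-\Phi_{\theta,0}(g)=\sum_j\int_0^{\mathcal T}u_j\;q_j(-\tfrac d{dt})w\;dt .$$

If this vanishes for all $u=\psi_i$, then $q_j(-\frac d{dt})w=0$ on $(0,\infty)$ for all $j$. Since $q\ne0$ and $w$ vanishes for large $t$, we get $w=0$ on $(0,\infty)$, so $g=0$. Hence some $M$ of the $\psi_i$ are mapped to a basis of $\mathcal G^*$. The same indices work on a compact neighborhood of $\theta$.

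Condition on all other coefficients in (3). On this neighborhood, the equation $\Phi_{\theta,u}|_{\mathcal G}=0$ expresses the $M$ remaining coefficients as a smooth function of fewer than $M$ parameters. The image of such a function has Lebesgue measure zero. Countably many of these neighborhoods cover all normalized models, so Proposition 1 gives (a).

(b)⇒(c). Suppose (c) fails. By Theorem 1(b), we may assume $M=d+j$ with $0\le j<n$. We construct a continuous input near which no input is universal.

We have $M\ge2n+j+1$ and $\kappa<M-j$. By Proposition 2, there are $z\in\mathcal G^\perp$ and $\Lambda\in\mathbb R^n$ with $\dim\Sigma_z(\Lambda)>n+j$. After a small perturbation, the $\lambda_i$ are distinct. Put $p=\prod_i(s-\lambda_i)$. The polynomials $p/(s-\lambda_i)$ span $\mathbb P_n$. So by (F2) and (7), the annihilator of $\Sigma_z(\Lambda)$ is $p\mathcal N$, where

$$\mathcal N=\{h:\ ph\in\mathcal G,\ \ \langle fh,z\rangle=0\text{ for all }f\in\mathbb P_n\}.$$

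In particular, $\dim\mathcal N\le M-n-j-1=m\nu-1$.

By (F1), there is a set $S$ of $m\nu-1$ real numbers, none a root of $p$, such that $h\in\mathcal N$ and $\hat h|_S=0$ imply $h=0$. Split $S$ into a set $S_1$ of size $\nu-1$ and sets $S_2,\dots,S_m$ of size $\nu$. Define

$$q_1=\prod_{\sigma\in S_1}(s-\sigma),\qquad q=(q_1,0,\dots,0),\qquad u^0_i(t)=\sum_{\sigma\in S_i}e^{\sigma t}.$$

Since $\nu-1\ge n$, the function $p/q_1$ is proper. Let $w$ be its zero-state response to $z$, and consider the continuous input $u^\epsilon=u^0+\epsilon(w,0,\dots,0)^\top$. For $h\in\mathcal W^{\nu-1}$ we have $\langle q_1h,u_1^0\rangle=0$ and $\langle q_1h,w\rangle=\langle ph,z\rangle$. So by (4), the functional $\Phi_{(p,q,0),u^\epsilon}-\epsilon\langle\cdot,z\rangle$ vanishes on $p\mathcal W^{\nu-1}$. By (5), there is a $c$ such that the reduced model $\theta=(p,q,c)$ satisfies

$$\Phi_{\theta,u^\epsilon}(g)=\epsilon\langle g,z\rangle\qquad\text{for all }g\in\mathcal W^{L-1}.\tag{9}$$

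In particular, $\Phi_{\theta,u^\epsilon}$ vanishes on $\mathcal G$.

We claim that, for small $\epsilon\ne0$, the derivative of $\Phi_{\theta,u^\epsilon}|_{\mathcal G}$ with respect to $\theta$ is onto $\mathcal G^*$ at this model. Let $g\in\mathcal G$ be annihilated by all directional derivatives. The derivatives in $c$ give $g=ph$, by (5). Differentiate (4) with $h$ fixed and use (9). For all $\delta p\in\mathbb P_n$ and $\delta q\in\mathbb P_\nu^m$, this gives

$$0=\langle\delta q\,h,u^\epsilon\rangle-\epsilon\langle\delta p\,h,z\rangle .$$

Taking $\delta q=0$ shows that $h\in\mathcal N$. Taking $\delta p=0$ shows that $h$ lies in the kernel of the linear map

$$\mathcal N\to(\mathbb P_\nu^m)^*,\qquad h\mapsto\big(\delta q\mapsto\langle\delta q\,h,u^\epsilon\rangle\big).$$

At $\epsilon=0$, an element of this kernel satisfies $\sum_{\sigma\in S_i}f(\sigma)\hat h(\sigma)=0$ for all $i$ and all $f\in\mathbb P_\nu$. So $\hat h|_S=0$, and the map is injective. It remains injective for small $\epsilon$. Hence $g=0$, which proves the claim.

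Fix such an $\epsilon$. By the implicit function theorem, every $u$ near $u^\epsilon$ has a nearby model $\theta'$ for which $\Phi_{\theta',u}$ vanishes on $\mathcal G$. Nearby models are reduced, because $p$ and $q_1$ have no common root. By Proposition 1, none of these inputs is universal, so (b) fails. ∎

**Remark 1.** Among banks of the least possible size $M=d$, almost every input is universal exactly for the chains. For the banks of Example 1, Fourier filters have this property if and only if $M\ge nm+n+m$. Polynomial filters and translates of a window have it if and only if $M\ge nm+2n+m$.

**Remark 2.** "Almost every" cannot be replaced by "some". Let $n=m=L=1$, and take the indicators of three consecutive intervals with input values $0,1,0$. Suppose these filters annihilate $\xi x+\eta u$. The first gives $\xi x_0=0$, the third then gives $\xi B=0$, and the second gives $\eta=0$. So this input is universal, although condition (c) fails.

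### 5.3 A design that preserves the Gramian

Let $L=1$ and let $g_1,\dots,g_M$ be orthonormal in $L^2$. We compare $ZZ^\top$ with the Gramian of the whole trajectory,

$$\Gamma=\int_0^{\mathcal T}\begin{bmatrix}x\\u\end{bmatrix}\begin{bmatrix}x\\u\end{bmatrix}^\top dt .$$

A parameter error $\Delta$ in $[A\ \ B]$ leaves a residual with energy matrix $\Delta\Gamma\Delta^\top$ on the trajectory, and $\Delta ZZ^\top\Delta^\top$ on the filtered data. The comparison thus measures how much sensitivity is lost by filtering.

Split $[0,\mathcal T]$ into $m+1$ intervals of length $T$. Let $u$ be zero on the first interval and constant on the others, with values that form a basis of $\mathbb R^m$. Fix an integer $r\ge0$. As filters, take the normalized Legendre polynomials of degree less than $n+r$ on the first interval, and of degree at most $n+r$ on each other interval. Then $M=d+(m+1)r$.

**Theorem 4.** Let $L=1$ and $\Omega>0$.

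(a) For this design, every system (1) with spectral radius at most $\Omega$, and every $x_0$,

$$(1-\delta^2)\,\Gamma\preceq ZZ^\top\preceq\Gamma,\qquad\delta=\Big(\frac{12\,\Omega T}{r+1}\Big)^{r+1}.$$

If $(A,B)$ is controllable, then $\Gamma\succ0$.

(b) Let $n\ge2$ and $\gamma>0$. Suppose some input and $M$ orthonormal filters give $ZZ^\top\succeq\gamma\Gamma\succ0$ for all controllable systems with spectral radius at most $\Omega$ and all $x_0$. Then $M\ge\max\{d,\ \gamma\Omega\mathcal T/\pi\}$.

*Proof.* (a) Let $z=\xi^\top x+\eta^\top u$. The quadratic forms of $\Gamma$ and $ZZ^\top$ at $(\xi,\eta)$ are the squared $L^2$ norms of $z$ and of its projection on $\mathcal G$. It suffices to show, on each interval, that the distance from $z$ to the polynomials used there is at most $\delta\|z\|$.

Rescale the interval to $[-1,1]$. Then $p(\frac d{dt})z=0$ for a monic $p$ whose roots $\lambda_i$ have modulus at most $W=\Omega T/2$. Its degree $N$ is $n$ on the first interval and $n+1$ on the others. The polynomials used have degree less than $k=N+r$. Every $L^2$ function orthogonal to them has the form $s^kh$, where $h,\dots,h^{(k-1)}$ vanish at $\pm1$.

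For $2\le l\le k$, the function $\psi=h^{(l-1)}$ is orthogonal to polynomials of degree at most $l-2$. Its Legendre expansion gives

$$\|\dot\psi\|^2\ge\int_{-1}^1(1-t^2)\dot\psi^2\,dt\ge l(l-1)\|\psi\|^2 .$$

Together with Wirtinger's inequality for $l=1$, this yields $\|s^{l-1}h\|\le(\sqrt2/l)\|s^lh\|$ for $1\le l\le k$. Since $k!/(k-i)!\ge(k/e)^i$, we obtain

$$\|s^{k-i}h\|\le(4/k)^i\,\|s^kh\|,\qquad0\le i\le k.\tag{10}$$

Let $P(\omega)=\prod_i(1-\lambda_i\omega)$, and let $F$ be the Taylor polynomial of order $r$ of $1/P$. Write $1-PF=\sum_{i=r+1}^ka_i\omega^i$. With $f(s)=s^rF(1/s)$, we have $s^k-pf=\sum_ia_is^{k-i}$. Integration by parts gives $\langle pfh,z\rangle=0$. By (10), the distance in question is at most $\|z\|\sum_i|a_i|(4/k)^i$.

The $|a_i|$ are dominated by the Taylor coefficients of $\big((1+W\omega)/(1-W\omega)\big)^N$. Put $R=(r+1)/(4\Omega T)$. If $R<1$, then $\delta>1$ and the lower bound is trivial. Otherwise, let $\tau=4WR/k=(r+1)/(2k)\le\frac12$. Using $(1+\tau)/(1-\tau)\le9^\tau$ and $N\le k$, we get

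$$\sum_i|a_i|(4/k)^i\le R^{-(r+1)}\,9^{N\tau}\le(3/R)^{r+1}=\delta .$$

For the last claim, suppose $z=0$. The state is continuous and the jumps of $u$ span $\mathbb R^m$, so $\eta=0$. Differentiating gives $\xi^\top Ax+\xi^\top Bu=0$. Repeating the argument gives $\xi^\top A^iB=0$ for all $i$, so $\xi=0$.

(b) In the proof of Theorem 1(b), $\Lambda$ can be taken arbitrarily small. Hence $M\ge d$.

For each integer $0\le k\le\Omega\mathcal T/\pi$, the signal $\cos(\pi kt/\mathcal T)$ is a free response of the controllable companion system with characteristic polynomial $s^{n-2}(s^2+\pi^2k^2/\mathcal T^2)$. Scaling $x_0$ to infinity shows that projection on $\mathcal G$ retains at least a fraction $\gamma$ of its energy. These signals are orthogonal, and there are at least $\Omega\mathcal T/\pi$ of them. The projection has trace $M$, so $M\ge\gamma\Omega\mathcal T/\pi$. ∎

For any $\varepsilon\in(0,1)$, Theorem 4 achieves $\delta\le\varepsilon$ with

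$$M\le d+24\,\Omega\mathcal T+(m+1)\log_2(1/\varepsilon).$$

If $\Omega T\le\varepsilon/12$, the minimal number $M=d$ already suffices. The bound does not depend on $\|A\|$, on $x_0$, or on how weakly controllable the system is.

## 6 Numerical example

Let $n=2$ and $m=L=1$, so that $d=5$ and $d+n=7$.

We first take the translates of the window $t^2(1-t)^2$ on $[0,1]$ by integers, as in [1, Eq. (2)] with $T=1$. We have

$$\int_0^1t^2(1-t)^2e^{2\mathrm iat}dt=e^{\mathrm ia}\,\frac{(3-a^2)\sin a-3a\cos a}{2a^5}.$$

The numerator changes sign on $(3\pi/2,2\pi)$, with a zero at $a\approx5.7635$. For this $a$, consider the controllable pair

$$A=\begin{bmatrix}0&2a\\-2a&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$

Its eigenvalues differ by $4a\mathrm i$, and $6\pi<4a<8\pi$. So the sampling time is not pathological. Nevertheless, $\int_0^1t^2(1-t)^2e^{At}dt=0$. For any input that is constant on the unit intervals, each column of $Z$ is therefore a fixed vector times the current input value. Thus $\operatorname{rank}Z\le1$, whether the input is chosen online or offline.

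This contradicts [1, Lemma 3 and Theorem 1] as stated; the proof of that lemma treats the eigenvalues as real. The low-pass and Laguerre filters of [1] are not affected, because the eigenvalues to which they are blind make the sampling time pathological. By Theorem 3, seven translates of the above window make almost every input (3) universal, and six do not.

Five filters suffice if they form a chain. Let $\mathcal T=2\pi$, with filters $1,\cos t,\sin t,\cos2t,\sin2t$ and window $\phi=(1-\cos t)^2$. For the unit step at $t=\pi$,

$$(\mu_0,\dots,\mu_4)=\big(\tfrac{3\pi}2,\,4,\,0,\,-4,\,0\big),\qquad\det H=-24\pi\ne0 .$$

By Theorem 1, this step and these five Fourier coefficients give a full rank matrix for every controllable system with two states and one input, from every initial state. No input achieves this with four filters.

## 7 Conclusion

We have determined which finite banks of scalar filters admit a continuous-time fundamental lemma for almost every input. They are those that contain a chain of length $m(n+L)+n$ or have dimension at least $m(n+L)+2n$. With fewer than $m(n+L)+n$ filters no input is universal, and universality of a particular input is undecidable in general. Under a spectral bound, piecewise Legendre filters preserve the Gramian of a noise-free trajectory with an order-optimal number of samples for $n\ge2$.

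Two questions remain open. One is which banks of intermediate size admit some universal input, as in Remark 2. The other is how many filters are needed to retain the excitation that process noise itself supplies.
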